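# A least-squares proof of the lift-and-project theorem for mixed 0-1 semidefinite programming

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of the lift-and-project theorem for the mixed 0-1 semidefinite program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad F(x)=F_0+\sum_{i=1}^n x_iF_i\succeq 0,\qquad x_1,\dots,x_p\in\{0,1\}. \tag{1}
$$

The $F_i$ are real symmetric $m\times m$ matrices. As in Iyengar and Çezik [8], the bounds on the binary variables are part of the linear matrix inequality (LMI): for $j\le p$, both $x_j$ and $1-x_j$ are diagonal entries of $F(x)$.

Balas, Ceria and Cornuéjols [2] developed lift-and-project cuts for polyhedra from the disjunctive programming of Balas [1]. Stubbs and Mehrotra [11] treated convex programs, and Iyengar and Çezik treated semidefinite and conic programs [8, 5]. The main result of [8], stated there in two halves as Theorems 1 and 2, is that the following three sets coincide:

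- the convex hull of the solutions of the LMI with $x_j\in\{0,1\}$;
- the projection of a pair of lifted LMIs;
- the intersection of the cuts generated by pairs of semidefinite multipliers.

For the third set, [8] assumes that the convex hull of the feasible set of (1) has an interior point. The proofs there use recession cones and strong semidefinite duality.

The proof below rests on one identity: *the two lifted matrices add up to $F(x)$.* This removes the recession cones. It also fixes the total trace of the lifted matrices, so the lifted system always has a least-squares solution. If the residual is zero, then $x$ lies in the hull. Otherwise the residual is the pair of multipliers of a cut that $x$ violates.

The paper establishes the following.

(a) We prove Theorems 1 and 2 of [8] and the sequential convexification property, using only compactness, the spectral theorem and the minimization of a quadratic in one variable. The multiplier system printed in [8] needs a sign correction, explained in Section 3.1.

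(b) The interior point assumption is not needed. The relaxation may be unbounded, and either side of the disjunction may be empty.

(c) The same argument describes the hull for several binary variables at once. When this hull is nonempty, its valid inequalities are exactly the limits of multiplier cuts.

(d) An example shows that the limits cannot be omitted, and that the strong duality invoked in [8] can fail under the assumption made there. Thus the argument also repairs a gap in the original proof.

The closest related work on the dual half is by Lodi, Tanneau and Vielma [9]. They characterize the valid inequalities of a conic disjunction by multipliers when every term is well-posed and has full column rank. To handle other disjunctions, they normalize the cut-generating program so that strong duality holds between it and a membership program. This already avoids a constraint qualification, but it relies on the conic duality theorem. The proof here has no dual program, normalization or strict feasibility check.

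Several ingredients are known. The rescaling in Theorem 1 is the usual polyhedral one, and our formulation is closest to that of Bonami [3, Proposition 2]. The face argument in Corollary 1 goes back to Balas [1]; see [11, 6] for convex sets. The existence of the certificate in Lemma 1 is a special case of a known alternative for LMIs [4, Section 5.9.4]; see also [10]. Reading a certificate from a least-squares residual is a classical way to prove Farkas' lemma, used for instance by Dax [7]. Our contribution is to observe that the lifted system has constant trace, which reduces the dual half to a few lines of that argument. None of these earlier results is assumed below.

Section 2 contains the proofs, and the main theorem is complete at the end of Section 2.2. Section 3 discusses the sign correction and the example.

## 2 Convexification and valid inequalities

Let $K=\{x\in\mathbb R^n:F(x)\succeq0\}$. For $B\subseteq\{1,\dots,p\}$, let

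$$
K_B=\{x\in K: x_j\in\{0,1\}\text{ for all } j\in B\}.
$$

We write $K_j$ for $K_{\{j\}}$, and $K^\circ$ for the feasible set $K_{\{1,\dots,p\}}$ of (1). For symmetric matrices, $\langle A,X\rangle=\operatorname{Tr}(AX)$ and $\|X\|^2=\langle X,X\rangle$. Recall that $A,X\succeq0$ implies $\langle A,X\rangle\ge0$ and $\|X\|\le\operatorname{Tr}X$.

In Sections 2.1 and 2.2, the only property of the bounds that we use is that they hold on $K$.

### 2.1 The lifted system

Fix $j\le p$. Linearizing $x_jF(x)$ by the substitutions $x_j^2\to x_j$ and $x_jx_i\to y_i$ gives

$$
Y(x,y)=x_j(F_0+F_j)+\sum_{i\ne j}y_iF_i ,
$$

where $i\neq j$ always ranges over $\{1,\dots,n\}\setminus\{j\}$. Linearizing $(1-x_j)F(x)$ gives $F(x)-Y(x,y)$. The lift-and-project set is

$$
P_j(K)=\{x:\ Y(x,y)\succeq0\ \text{ and }\ F(x)-Y(x,y)\succeq 0\ \text{ for some } y\}. \tag{2}
$$

The first result contains Lemma 1 and Theorem 1 of [8].

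**Theorem 1** *We have $P_j(K)=\operatorname{conv}(K_j)$. A point $x$ lies in this set if and only if $(1,x)=(y_0,y)+(z_0,z)$ for some vectors in $\mathbb R^{n+1}$ with*

$$
y_0F_0+\sum_{i=1}^n y_iF_i\succeq0,\qquad z_0F_0+\sum_{i=1}^n z_iF_i\succeq0,\qquad y_j=y_0,\qquad z_j=0. \tag{3}
$$

**Proof:** The linear equations say exactly that $y_0=y_j=x_j$, $z_0=1-x_j$ and $z=x-y$. The two matrices in (3) are then those in (2), so both systems describe $P_j(K)$.

This set is convex. It contains every $x\in K_j$: take $y_i=x_jx_i$, so that $Y(x,y)=x_jF(x)$.

Conversely, let $x\in P_j(K)$. Adding the two LMIs gives $x\in K$, and so $0\le x_j\le1$. If $x_j\in\{0,1\}$, then $x\in K_j$. Otherwise $y_0,z_0>0$, and $x$ is a convex combination of the points $y/y_0$ and $z/z_0$ of $K_j$. ∎

To repeat the operation, let $S\subseteq K$ be the projection on the $x$-space of a set defined by an LMI. Define $P_j(S)$ by applying (2) to that LMI and projecting on the $x$-space. The result is again such a projection. The bounds hold on the lifted set, and projection commutes with taking convex hulls, so Theorem 1 gives

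$$
P_j(S)=\operatorname{conv}\big(S\cap\{x:x_j\in\{0,1\}\}\big). \tag{4}
$$

**Corollary 1** *If $B=\{j_1,\dots,j_t\}\subseteq\{1,\dots,p\}$, listed in any order, then $P_{j_1}(\cdots P_{j_t}(K)\cdots)=\operatorname{conv}(K_B)$. In particular, one step for each binary variable produces $\operatorname{conv}(K^\circ)$.*

**Proof:** If a convex combination of points of $K$, with positive weights, has $x_j\in\{0,1\}$, then each of these points has that same value of $x_j$. Hence (4) gives $P_j(\operatorname{conv}K_C)=\operatorname{conv}K_{C\cup\{j\}}$ at each stage $C$. The result follows by induction from $K_\emptyset=K$. ∎

### 2.2 Dual characterization

Put $\mathcal F(U)=(\langle U,F_1\rangle,\dots,\langle U,F_n\rangle)^T$. Let $P_j(K)^*$ be the set of pairs $(\alpha,\beta)$ for which there are $u_0,v_0\in\mathbb R$ and $U,V\succeq0$ with

$$
\alpha=u_0e_j+\mathcal F(U)=v_0e_j+\mathcal F(V),\qquad \beta=-\langle U,F_0\rangle=v_0-\langle V,F_0\rangle. \tag{5}
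$$

Comparing coefficients shows that (5) is the same as the identity

$$
\alpha^T\xi-\beta=\langle U,F(\xi)\rangle+u_0\xi_j=\langle V,F(\xi)\rangle+v_0(\xi_j-1)\qquad\text{for all }\xi\in\mathbb R^n. \tag{6}
$$

The multipliers will come from the next lemma.

**Lemma 1** *Let $\mathcal A$ be a nonempty affine set of symmetric matrices that all have the same trace $\tau$. If no member of $\mathcal A$ is positive semidefinite, then there is a nonzero $W\succeq0$ with $\langle W,A\rangle=-\|W\|^2$ for every $A\in\mathcal A$.*

**Proof:** Minimize $\|X-A\|$ over $X\succeq0$ and $A\in\mathcal A$. Since

$$
\|X\|\le\operatorname{Tr}X=\tau+\operatorname{Tr}(X-A),
$$

a bound on $X-A$ bounds both $X$ and $A$. The sublevel sets are therefore compact, and there is a minimizer $(\bar X,\bar A)$. Put $W=\bar X-\bar A$, which is nonzero by hypothesis.

If $W$ had a negative eigenvalue, raising it to zero would add a positive semidefinite matrix to $\bar X$ and decrease $\|W\|$. Hence $W\succeq0$.

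For $A\in\mathcal A$ and $|t|\le1$, the pair $\big((1-t)\bar X,\ (1-t)\bar A+tA\big)$ is feasible and has difference $W-t(W+A)$. The squared norm of this difference is smallest at $t=0$, so $\langle W,W+A\rangle=0$. ∎

We now obtain Theorem 2 of [8], without its constraint qualification.

**Theorem 2** *$P_j(K)=\{x:\alpha^Tx\ge\beta\text{ for all }(\alpha,\beta)\in P_j(K)^*\}$.*

**Proof:** By (6), each of these inequalities holds on $K_j$, and hence on its convex hull $P_j(K)$.

Now fix $x\notin P_j(K)$. As $y$ varies, the block diagonal matrices $\operatorname{diag}\big(F(x)-Y(x,y),\,Y(x,y)\big)$ form an affine set. All of them have trace $\operatorname{Tr}F(x)$, and none is positive semidefinite. Let $U,V\succeq0$ be the diagonal blocks of the matrix $W$ from Lemma 1, and put

$$
u_0=\langle V-U,F_0+F_j\rangle,\qquad v_0=\langle V-U,F_0\rangle .
$$

The conclusion of the lemma reads

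$$
\langle U,F(x)\rangle+u_0x_j+\sum_{i\ne j}y_i\langle V-U,F_i\rangle=-\|W\|^2\qquad\text{for all }y. \tag{7}
$$

The coefficient of each $y_i$ must vanish. Therefore $\langle V-U,F(\xi)\rangle=u_0\xi_j+v_0(1-\xi_j)$ for all $\xi$, which is the second equality in (6). The first equality in (6) then defines a pair $(\alpha,\beta)\in P_j(K)^*$, and (7) becomes $\alpha^Tx-\beta=-\|W\|^2<0$. ∎

**Remark 1** A proof that starts by separating $x$ from $P_j(K)$ must show that $P_j(K)$ is closed, and must then find multipliers for the separating inequality. Here the multipliers are found first, and closedness is a consequence of the theorem.

### 2.3 Liftings in several variables

This section is not needed for the main theorem. It shows that Lemma 1 also handles the higher order liftings in Theorems 3 and 4 of [8].

Fix a nonempty $B\subseteq\{1,\dots,p\}$. In this section $y=(y_0,\dots,y_n)$ denotes a vector in $\mathbb R^{n+1}$. For $s\in\{0,1\}^B$, put

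$$
\hat F(y)=\sum_{i=0}^n y_iF_i,\qquad L_s=\{y: y_j=s_jy_0\text{ for all }j\in B\}.
$$

Let $P_B(K)^*$ be the convex cone of pairs $(\alpha,\beta)$ such that, for every $s$, there are $V^s\succeq0$ and $u^s\in\mathbb R^B$ with

$$
\alpha^T\xi-\beta=\langle V^s,F(\xi)\rangle+\sum_{j\in B}u^s_j(\xi_j-s_j)\qquad\text{for all }\xi\in\mathbb R^n. \tag{8}
$$

For a given $V^s$, such a $u^s$ exists exactly when $\alpha^T\xi-\beta=\langle V^s,F(\xi)\rangle$ on the affine space $\{\xi:\xi_B=s\}$.

**Theorem 3** *For $x\in\mathbb R^n$, the following are equivalent.*

*(a) $x\in\operatorname{conv}(K_B)$.*

*(b) $\alpha^Tx\ge\beta$ for all $(\alpha,\beta)\in P_B(K)^*$.*

*(c) $(1,x)=\sum_s y^s$ for some $y^s\in L_s$ with $\hat F(y^s)\succeq0$.*

**Proof:** By (8), (a) implies (b).

Next suppose that (c) fails. The summation map $\sigma:\prod_sL_s\to\mathbb R^{n+1}$ is onto, since its image contains $(1,0)$, the vectors $(1,e_j)$ for $j\in B$, and the vectors $(0,e_i)$ for $i\notin B$. As $(y^s)_s$ ranges over $\sigma^{-1}(1,x)$, the block diagonal matrices with blocks $\hat F(y^s)$ form a nonempty affine set. They have trace $\operatorname{Tr}F(x)$, and none is positive semidefinite. Lemma 1 gives matrices $V^s\succeq0$ for which the linear functional

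$$
\ell\big((y^s)_s\big)=\sum_s\langle V^s,\hat F(y^s)\rangle
$$

is a negative constant on $\sigma^{-1}(1,x)$. Thus $\ell$ vanishes on $\ker\sigma$, and $\ell=g\circ\sigma$ for a linear functional $g(\xi_0,\xi)=\alpha^T\xi-\beta\xi_0$ with $g(1,x)<0$.

If $\xi_B=s$, evaluating $\ell$ at the tuple whose only nonzero member is $y^s=(1,\xi)$ gives $\alpha^T\xi-\beta=\langle V^s,F(\xi)\rangle$. So $(\alpha,\beta)\in P_B(K)^*$, and (b) fails. This shows that (b) implies (c).

Finally assume (c). For $j\in B$, both $y^s_j$ and $y^s_0-y^s_j$ are diagonal entries of $\hat F(y^s)$. The weights $y_0^s$ are therefore nonnegative, and they sum to one. A term of weight zero has $y^s_j=0$ for all $j\in B$, so it lies in every $L_r$ and can be merged into a term of positive weight. After merging, each remaining term is a positive multiple of some $(1,\xi)$ with $\xi\in K_B$. This gives (a). ∎

**Corollary 2** *If $K_B\neq\emptyset$, then $\alpha^Tx\ge\beta$ is valid for $\operatorname{conv}(K_B)$ if and only if $(\alpha,\beta)$ lies in the closure of $P_B(K)^*$.*

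**Proof:** Limits of valid inequalities are valid. Suppose $(\alpha,\beta)$ is outside the closure. Separating it from this closed convex cone gives $(\xi_0,\xi)$ with

$$
\alpha^T\xi-\beta\xi_0<0\le a^T\xi-b\,\xi_0\qquad\text{for all }(a,b)\in P_B(K)^*.
$$

The diagonal entries $x_j$ and $1-x_j$ sum to one, so $(0,-1)\in P_B(K)^*$ and hence $\xi_0\ge0$. Adding a small positive multiple of $(1,x)$, with $x\in K_B$, preserves the displayed inequalities and makes $\xi_0>0$. By Theorem 3, the point $\xi/\xi_0$ then lies in $\operatorname{conv}(K_B)$, and it violates the inequality. ∎

## 3 Comments on the dual characterization

### 3.1 The sign of the constant term

System (10) of [8] is (5) with $F_0$ replaced by $-F_0$. That sign cannot be intended. Let $U=V$ select the diagonal entry $1-x_j$ of $F(x)$, and take $u_0=v_0=0$. The printed system then yields $-x_j\ge1$, which every point of $K$ violates. The signs in (5) are the ones that make the validity calculation in [8] correct.

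### 3.2 A duality gap

The proof in [8] asserts that if $\operatorname{conv}(K^\circ)$ has an interior point, then $(\mu,h)\in P_j(K)^*$ whenever $h=\inf\{\mu^Tx:x\in P_j(K)\}$ is finite. Valid conic inequalities are known to lack multipliers in general [9, Section 2]. The following adaptation of a standard duality gap example shows that the interior point assumption does not prevent this.

Take $n=3$ and $p=1$, and let $K$ be defined by the block diagonal LMI consisting of

$$
0\le x_1\le1,\qquad 1+x_2\ge0,\qquad \begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0 .
$$

The set $K^\circ$ contains the affinely independent points $(0,0,0)$, $(1,0,0)$, $(1,0,1)$ and $(1,1,1)$, so its hull has an interior point. On $K$ we have $x_2\ge-1$, and $x_1=0$ forces $x_2=0$. The minimum of $x_1+x_2$ over $P_1(K)$ is therefore $0$.

Now suppose that $\big((1,1,0),\beta\big)\in P_1(K)^*$. For $0<\varepsilon\le1$ the point $(\varepsilon,-1,1/\varepsilon)$ lies in $K$, and (6) gives

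$$
\varepsilon-1-\beta\ge u_0\varepsilon .
$$

Letting $\varepsilon\to0$ yields $\beta\le-1$. Hence the valid inequality $x_1+x_2\ge0$ has no multipliers.

The same calculation applies to (8) after adjoining a second binary variable that appears only in its own bounds. Thus the claim in Theorem 4 of [8], that every valid inequality has multipliers, needs the closure in Corollary 2. The main theorem is unaffected: by Theorem 2, every point outside $P_j(K)$ violates some inequality that does have multipliers.
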